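# Minimax Rates for Repeated Densities with Heterogeneous Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the density of a new subpopulation can be estimated from $N$ observations with the help of $n$ training subpopulations of sizes $N_1,\dots,N_n$. Qiu, Dai and Zhu bounded the Kullback–Leibler loss of a maximum likelihood estimate in an exponential family learned from the training data. After changing the training step, we obtain a smaller bound that needs no eigengaps and no conditions on the eigenfunctions. For densities of Sobolev smoothness $s$ and polynomially decaying eigenvalues, we determine the minimax rate, without logarithmic loss, for every list of training sizes with $\min_iN_i\ge N^{1/(4s)}$. Under an additional regularity condition, two observations per training subpopulation suffice, up to an arbitrarily small loss in the exponent. A counterexample shows that the two requirements cannot both be dropped.

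*Keywords:* Functional principal component analysis; Exponential family; Minimax lower bound; Sparse sampling

## 1 Introduction

When one variable is recorded in many related subpopulations, the large samples can reveal which shapes of density to expect in the small ones. We ask how much training data this takes, and how training samples of different sizes should be combined.

Functional principal component analysis (FPCA) of transformed densities was studied by Petersen and Müller (2016), and Steyer and Greven (2023) proposed a method for sparsely sampled densities. Our starting point is Qiu, Dai and Zhu (2020), hereafter QDZ. They apply FPCA to centered logarithms of kernel estimates with bandwidth $h$, and fit the new density $p_0$ by maximum likelihood in the family spanned by $K$ components. Let $\lambda_k$ and $\delta_k$ be the eigenvalues and half eigengaps, $m=\min_iN_i$, and $b_n=h^2+(nmh)^{-1/2}+(mh)^{-1}$. Under growth conditions on the gaps and eigenfunctions, their Theorem S6.2 bounds the Kullback–Leibler (KL) loss by

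$$D(p_0\|\hat p)=O_p\Big(\big(n^{-1}+b_n^2\big)\Big(K+\sum_{k\le K}\delta_k^{-1}\Big)^2+\sum_{k>K}\lambda_k+\frac KN\Big).\tag{1.1}$$

If $\lambda_k\asymp k^{-r}$, a known population law gives the oracle rate $N^{-1+1/r}$. Their Proposition S6.2 guarantees this rate only when $n\gtrsim N^{4+4/r}$ and $m\gtrsim N^{3+3/r}$. We know of no sharper bound for this problem and of no lower bound.

Sharp results exist for neighboring problems. Reiss and Wahl (2020) bound the reconstruction error of PCA for completely observed data. Yan and Yao (2026) find minimax rates for eigenfunctions and eigenspaces of noisy curves, assuming eigengaps, sub-Gaussian scores and comparable sample sizes. Fan, Ke and Shi (2026) recover the components of finite mixtures of common densities. Closest to our method, Duchi et al. (2022) optimally recover an exact finite-dimensional subspace from unbiased sub-Gaussian observations with unequal sample sizes. We borrow their weighted cross-products, the shape of their weights, and their separate treatment of the largest samples in the lower bound. In our problem the rank may be infinite, there are no gaps, and the log-density has no unbiased estimator.

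We replace (1.1) by a gap-free bound and prove a matching lower bound. For example, with twice differentiable densities and $m=N$, the oracle rate needs only $n\asymp N^{(r-1)/(4r)}<N^{1/4}$ training subpopulations. For $r>5$ this order is also necessary.

Section 2 defines the estimators and Section 3 states the results. The proofs are in Sections S1–S3.

## 2 Models and Methods

### 2.1 Data Setup and Goals

Let $p_0,p_1,\dots,p_n$ be independent copies of a random density $p$ on $\mathcal T=[0,1]$. Given the densities, we observe independent samples $X_{i1},\dots,X_{iN_i}\sim p_i$ for $1\le i\le n$, and $X_{01},\dots,X_{0N}\sim p_0$. We assume $m=\min_iN_i\ge2$. The loss is $D(p_0\|\hat p)=\int p_0\log(p_0/\hat p)$.

Write $f=\psi p=\log p-\int\log p$ and $\psi^{-1}g=e^g/\int e^g$. The covariance operator of $f$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\varphi_k$. Throughout, we fix an integer $s\ge2$ and a constant $M\ge2$, and assume the following.

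**(A)** Almost surely, $1/M\le p\le M$, the derivative $p^{(s-1)}$ is absolutely continuous, and $\|p^{(s)}\|_4\le M$.

Condition (A1) of QDZ implies (A) with $s=2$.

### 2.2 Proposed Estimators

#### 2.2.1 Pre-smoothing

Let $S_J$ consist of the functions that are polynomials of degree less than $s$ on each of $J$ equal cells. Let $S_J^0$ be the subspace of functions that integrate to zero. The orthogonal projections onto these spaces are $P_J$ and $P_J^0$, and $\kappa_J$ is the kernel of $P_J$. A batch of $\nu$ observations gives the projection estimate $\check p_J(t)=\nu^{-1}\sum_j\kappa_J(t,X_j)$.

Take $J=H^2$ with $H$ an integer, fix $\gamma>0$, and put $Q=\lceil(2s+2)/\gamma\rceil$. Split the first half of sample $i$ into $Q+2$ batches of size $\nu=\lfloor N_i/(2Q+4)\rfloor$. Let $a_0,\dots,a_Q$ be the coarse estimates $\check p_H$ from the first $Q+1$ batches, clipped to $[1/(2M),2M]$. Let $\check p_J$ be the fine estimate from the last batch. With $e_l=1-a_l/a_0$, set

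$$L_0=\log a_0-\sum_{q=1}^Q\frac{e_1\cdots e_q}{q},\qquad L_1=\frac1{a_0}\Big(1+\sum_{q=1}^Qe_1\cdots e_q\Big),\qquad Y_i=P_J^0(L_0+L_1\check p_J).\tag{2.1}$$

The second half of the sample gives $Y_i'$ in the same way.

The functions $L_0$ and $L_1$ estimate the logarithm and the reciprocal of $P_Hp_i$. They use Taylor debiasing with sample splitting, a known device (Robins et al. 2008; Koltchinskii and Li 2023). All nonlinear operations take place at resolution $\sqrt J$, so $J$ may far exceed $N_i$.

#### 2.2.2 Constructing the Approximating Family

For an integer $K\ge1$, put $\tau=J^{-2s}/K$ and

$$u_i=\min\Big\{\frac{(N_i\tau)^2}{J},\ \frac{N_i\tau}{J},\ \frac1K\Big\},\qquad U=\sum_{i=1}^nu_i,\qquad w_i=\frac{u_i}U,\qquad \bar w=\max_iw_i.\tag{2.2}$$

Let $\hat V$ be spanned by eigenfunctions for the $2K$ largest eigenvalues of

$$\hat G=\frac12\sum_{i=1}^nw_i(Y_i\otimes Y_i'+Y_i'\otimes Y_i),$$

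viewed as an operator on $\mathcal H=S_J^0$. If $2K\ge\dim\mathcal H$, take $\hat V=\mathcal H$.

#### 2.2.3 Fitting the New Density

As in QDZ, $\hat p$ is the maximum likelihood estimate (MLE) in the exponential family $\psi^{-1}\hat V$.

For very small training samples we use a *linear version*. Here $Y_i$ and $Y_i'$ are the estimates $\check p_J$ from the two halves of sample $i$, and $\mathcal H=S_J$. With an orthonormal basis $\hat\varphi_k$ of $\hat V$, form $\sum_k\{N^{-1}\sum_j\hat\varphi_k(X_{0j})\}\hat\varphi_k$. Clipping this function to $[1/M,M]$ and normalizing gives $\hat p_{\rm lin}$.

## 3 Theoretical Results

All limits are taken as $N\to\infty$. The training sizes and the law of $p$ may change with $N$, provided that the constants in the assumptions stay fixed. The $O_p$ bounds are therefore uniform over the stated classes.

**Theorem 3.1.** *Assume (A), and let $\Delta=\sum_{k>K}\lambda_k+K/N+J^{-2s}$. Suppose that $U\ge1$, $m\ge J^{1/2+\gamma}$, $K\bar w\to0$ and $J\Delta\to0$. Then $\hat p$ exists with probability tending to one, and $D(p_0\|\hat p)=O_p(\Delta)$.*

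**Corollary 3.2.** *Assume (A), fix $0<\beta<4s$, and use $m$ observations from each training sample. Suppose that $K=o(n)$ and*

$$\Delta^\circ=\sum_{k>K}\lambda_k+\frac KN+\Big(\frac K{nm}\Big)^{\frac{2s}{2s+1}}+\Big(\frac{K^2}{nm^2}\Big)^{\frac{2s}{4s+1}}+m^{-\beta}\to0.$$

*Then $D(p_0\|\hat p)=O_p(\Delta^\circ)$ for suitable $J$ and $\gamma$.*

To compare with (1.1), take $s=2$ and $\beta\ge4/3$. For every bandwidth, $b_n^2\gtrsim(nm)^{-4/5}+m^{-4/3}$. Also $(nm^2)^{-4/9}\le n^{-1}+m^{-8/5}$. Hence $\Delta^\circ$ is at most of the order in (1.1), even after all inverse gaps are deleted there. The term $1/n$ has disappeared, and the pre-smoothing error $m^{-4/3}$ can be lowered to nearly $m^{-8}$.

For the minimax theory we use two more conditions.

**(E)** $\lambda_k\le Mk^{-r}$ for all $k$, where $r\ge2s+1$.

**(B)** Almost surely $f=\sum_{k\ge1}\vartheta_k\phi_k$ in $L^2$. The functions $\phi_k$ are deterministic, with $\sup_t\sum_{k\le K}\phi_k(t)^2\le M_0K$ for all $K$. The coefficients satisfy $(E|\vartheta_k|^q)^{1/q}\le M_qk^{-r/2}$ for all integers $k,q\ge1$. The constants $M_0,M_1,\dots\ge2$ are fixed.

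The restriction on $r$ costs nothing, because (A) already forces $\lambda_k=O(k^{-2s-1})$. Section S1 shows that (B) follows from (E), standard moment bounds on the scores, and the eigenfunction bound $\|\varphi_k'\|_\infty=O(k)$ used by QDZ.

Let $\varepsilon_*\in(0,1]$ be the unique solution of

$$\mathcal U(\varepsilon):=\sum_{i=1}^n\min\Big\{N_i^2\varepsilon^{2+\frac2{r-1}+\frac1{2s}},\ N_i\varepsilon^{1+\frac1{r-1}+\frac1{2s}},\ \varepsilon^{\frac1{r-1}}\Big\}=1,$$

and define

$$R_N=N^{-1+1/r}+\min\{\varepsilon_*,\ N^{-2s/(2s+1)}\}.\tag{3.1}$$

**Theorem 3.3.** *Let $n\ge1$ and $N_1,\dots,N_n\ge2$ depend arbitrarily on $N$.*

*(i) If $m\ge N^{1/(4s)}$, there is an estimator with KL loss $O_p(R_N)$ under (A) and (E).*

*(ii) With no further restriction on $m$, there is an estimator with KL loss $O_p(R_N^{1-\epsilon})$ for every $\epsilon>0$ under (A), (E) and (B).*

*(iii) There is $c>0$ such that, for all large $N$,*

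$$\inf_{\tilde p}\ \sup\ \Pr\{D(p_0\|\tilde p)\ge cR_N\}\ge\tfrac12.$$

*The infimum is over all estimators, and the supremum is over laws satisfying (A), (E) and (B). If $\|p^{(s)}\|_\infty\le M$ is also required, the bound holds with $R_N/\log N$ in place of $R_N$.*

The estimators in (i) and (ii) are $\hat p$ and $\hat p_{\rm lin}$, except that the training data are ignored when $\varepsilon_*\ge N^{-2s/(2s+1)}$. The summands of $\mathcal U$ measure what each training sample contributes. The contribution is quadratic in $N_i$ for small samples, then linear, and finally constant.

For $s=2$ and equal sizes,

$$\varepsilon_*=\max\Big\{n^{-(r-1)},\ (nm)^{-\frac{4(r-1)}{5r-1}},\ (nm^2)^{-\frac{4(r-1)}{9r-1}}\Big\}.$$

For completely observed densities, Proposition S6.2 of QDZ has $n^{-(r-1)/(4r+4)}$ in place of $n^{-(r-1)}$. If $r>5$ and $m\ge N^{1/8}$, the oracle rate is attainable under (A) and (E) if and only if

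$$n\gtrsim N^{1/r},\qquad nm\gtrsim N^{(5r-1)/(4r)},\qquad nm^2\gtrsim N^{(9r-1)/(4r)}.$$

Our last result shows that (3.1) can fail when the training samples are bounded in size and (B) is not assumed.

**Proposition 3.4.** *Fix $m\ge2$, $r\ge60(s+1)m^2$ and $A\ge3$. Let all $N_i=m$ and $N^3\le n\le N^A$. Then $R_N\asymp N^{-1+1/r}$. Nevertheless, for some $c>0$ and all large $N$, every estimator has KL loss at least $cN^{-1+3/(2r)}$ with probability at least $1/2$ under some law satisfying (A) and (E).*

Three questions remain open. We do not know the exact rate for $m<N^{1/(4s)}$ without (B). We do not know whether the logarithm is needed for the sup-norm class. Finally, our tuning uses $s$, $r$ and $M$, and we do not study adaptation.

## S1 Notation and Standard Facts

The constants $c,C$ depend only on the fixed parameters, and $J$ is taken sufficiently large. We write $\|\cdot\|$ for the $L^2$ or operator norm, $|\cdot|$ for the Euclidean norm, and $\|Z\|_{(k)}=(E|Z|^k)^{1/k}$.

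The kernel $\kappa_J$ is bounded by $CJ$ and vanishes unless its arguments share a cell. On $S_J$ we have $\|g\|_\infty\le C\sqrt J\|g\|$. Under (A), both $g=p$ and $g=f$ are uniformly bounded and Lipschitz, and

$$\|g-P_Jg\|_4\le CJ^{-s},\qquad\|g-P_Jg\|_\infty\le C/J.$$

Consider an average of $\nu$ i.i.d. centered variables with variance at most $v$ and absolute value at most $b$. Its $\|\cdot\|_{(k)}$ norm is at most $C(\sqrt{kv/\nu}+kb/\nu)$ by Bernstein's inequality, and at most $Cb\sqrt{k/\nu}$ by Hoeffding's inequality. Since $\langle\check p_J,g\rangle$ is the average of the $(P_Jg)(X_j)$, we have, conditionally on $p$,

$$\|\langle\check p_J-P_Jp,g\rangle\|_{(k)}\le C\big(\sqrt{k/\nu}+k\sqrt J/\nu\big)\|g\|,\qquad\operatorname{var}\langle\check p_J,g\rangle\le M\|g\|^2/\nu.\tag{S1.1}$$

The Hessian of $g\mapsto\log\int e^g$ is the covariance form under $\psi^{-1}g$. For uniformly bounded $g$, it is equivalent to $\|\cdot\|^2$ on centered functions. Consequently, for uniformly bounded centered $g,g'$,

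$$D(\psi^{-1}g\|\psi^{-1}g')\asymp\|g-g'\|^2\asymp\|\psi^{-1}g-\psi^{-1}g'\|^2.\tag{S1.2}$$

Finally, suppose that $\|\varphi_k'\|_\infty=O(k)$. A unit vector $g\in\operatorname{span}(\varphi_1,\dots,\varphi_K)$ then has $\|g'\|_\infty\le CK^{3/2}$. Hence $\|g\|_\infty\le C(1+\|g'\|_\infty^{1/3})\le C\sqrt K$, which says that $\sum_{k\le K}\varphi_k^2\le CK$. Suppose also that (E) holds and that the $k$th score has $q$th absolute moment at most $C_q\lambda_k^{q/2}$ for every $q$. Then the Karhunen–Loève expansion, with the mean as its first term, satisfies (B).

## S2 Behavior of the Estimated Components

### S2.1 Pre-smoothing

Define $z=P_J^0(\log P_Hp+P_Jp/P_Hp)$, or $z=P_Jp$ in the linear version. The copies $z_0,\dots,z_n$ are i.i.d., whatever the sample sizes.

**Lemma S2.1.** *Assume (A) and $N_i\ge J^{1/2+\gamma}$. Then $\|z-f\|\le CJ^{-s}$. Conditionally on $p_i$, the mean $\bar Y_i=EY_i$ and the error $\xi_i=Y_i-\bar Y_i$ satisfy*

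$$\|\bar Y_i-z_i\|\le CJ^{-s-1},\qquad E\langle\xi_i,g\rangle^2\le\frac C{N_i},\qquad\|\langle\xi_i,g\rangle\|_{(k)}\le C\Big(\sqrt{\frac k{N_i}}+\frac{kJ}{N_i}\Big)\tag{S2.1}$$

*for all unit $g\in\mathcal H$ and $k\ge2$. In the linear version, (S2.1) holds for all $N_i\ge2$.*

*Proof.* The linear case follows from (S1.1). For (2.1), we drop the index $i$ on $p_i$ and note that $\nu\asymp N_i$. Taylor's formula gives

$$\|\log P_Hp+p/P_Hp-1-\log p\|\le C\|p-P_Hp\|_4^2\le CJ^{-s}.$$

Together with the approximation bounds for $P_Jp$ and $P_Jf$, this proves $\|z-f\|\le CJ^{-s}$.

*Bias.* Let $d_l=\check p_H-P_Hp$ for batch $l$. Since $H/\nu\le CJ^{-\gamma}$, Bernstein's inequality gives

$$E|d_l(t)|^{Q+1}\le C(H/\nu)^{(Q+1)/2}\le CJ^{-s-1}.$$

Clipping acts only when $|d_l|>1/(4M)$, so it changes the estimate by at most $C|d_l|^{Q+1}$. Thus $\bar a=Ea_l$ satisfies, uniformly in $t$,

$$|\bar a-P_Hp|+E|a_0-\bar a|^{Q+1}\le CJ^{-s-1}.$$

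Given $a_0$, the expectations of $L_0$ and $L_1$ are the degree-$Q$ Taylor polynomials of $\log x$ and $1/x$ about $a_0$, evaluated at $\bar a$. Their remainders are $O(|a_0-\bar a|^{Q+1})$. The last batch is independent of the others, so the first bound in (S2.1) follows.

*Variance.* Put $\Phi=L_0+L_1P_Jp$. Then

$$\langle Y_i,g\rangle=\langle\Phi,g\rangle+\langle\check p_J-P_Jp,L_1g\rangle.$$

As $L_1$ is bounded, (S1.1) applied conditionally on $L_1$ gives both required bounds for the second term.

The value $\Phi(t)$ is a bounded Lipschitz function of $d_0(t),\dots,d_Q(t)$. Replacing one observation $X$ by $X'$ therefore changes $\langle\Phi,g\rangle$ by at most $C\{\bar g(X)+\bar g(X')\}/\nu$. Here $\bar g$ is the average of $|g|$ on each of the $H$ coarse cells. Since $E\bar g(X)^2\le M$, the Efron–Stein inequality gives $\operatorname{var}\langle\Phi,g\rangle\le C/\nu$.

*Higher moments.* The same function of $d_0(t),\dots,d_Q(t)$ has bounded second derivatives in a fixed neighborhood of zero. Hence

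$$\Phi=c_*+\sum_lc_ld_l+O\Big(\sum_ld_l^2\Big)$$

for bounded nonrandom functions $c_*,c_l$. The linear terms are covered by (S1.1) at resolution $H$. Hoeffding's inequality gives $\|d_l(t)^2\|_{(k)}\le CkH^2/\nu=CkJ/\nu$. Integrating against $|g|$ with Minkowski's inequality, and centering, completes the proof. □

### S2.2 Perturbation Bound

We compare $\hat G$ with $G_n=\sum_iw_iz_i\otimes z_i$ as quadratic forms. This comparison makes eigengaps unnecessary.

**Lemma S2.2.** *Suppose that (S2.1) holds, $U\ge1$ and $K\le sJ$. There is a random variable $T\ge0$ with $ET\le C\tau$ such that*

$$\tfrac14G_n-TI\preceq\hat G\preceq3G_n+TI.$$

*Proof.* Condition on the training densities. Let $F,\Xi,\Xi':\mathcal H\to\mathbb R^n$ have rows $\sqrt{w_i}\bar Y_i$, $\sqrt{w_i}\xi_i$ and $\sqrt{w_i}\xi_i'$. Let $\Pi$ be the projection onto the range of $F$, which has dimension at most $sJ$. Since $\langle g,\hat Gg\rangle=\langle(F+\Xi)g,(F+\Xi')g\rangle$,

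$$\big|\langle g,\hat Gg\rangle-|Fg|^2\big|\le\tfrac12|Fg|^2+T_0\|g\|^2,\qquad T_0=\|\Pi\Xi\|^2+\|\Pi\Xi'\|^2+\|\Xi^*\Xi'\|.$$

Also $\|\bar Y_i-z_i\|^2\le C\tau$, so $\frac12G_n-C\tau I\preceq F^*F\preceq2G_n+C\tau I$. It remains to prove $ET_0\le C\tau$.

Fix a unit vector $g$, and put

$$q=8J,\qquad\zeta_i=\sqrt{Jw_i/\tau}\,\langle\xi_i,g\rangle,\qquad\sigma_i^2=\frac{Jw_i}{N_i\tau}.$$

From $w_i\le u_i$ we obtain $\sigma_i^2\le\min(1,N_i\tau)$ and $\sigma_i^4\le Jw_i$. In particular, $\sum_i\sigma_i^4\le J$. By (S2.1), $E\zeta_i^2\le C\sigma_i^2$, and for $k\le q$,

$$\|\zeta_i\|_{(k)}\le C\sqrt k(\sigma_i+\beta_i),\qquad\beta_i=\sigma_iJ^{3/2}N_i^{-1/2}.$$

Because $\tau\le J^{-4}$, we have $\beta_i\le J^{-1/2}$. We also have $\beta_i\le\sigma_iJ^{3/2}$. Hence $\beta_i^4\le\sigma_i$, and $\|\zeta_i\|_{(k)}\le C\sqrt k\,\sigma_i^{1/4}$. For $k\ge8$ this gives

$$E|\zeta_i|^k\le(Ck)^{k/2}\sigma_i^2\qquad(2\le k\le q).\tag{S2.2}$$

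The remaining values of $k$ follow from $|\zeta|^k\le\zeta^2+\zeta^8$.

For independent centered $Z_i$ and $t>0$, the multinomial expansion gives

$$E\Big(\sum_iZ_i\Big)^q\le q!\,t^{-q}\prod_i\Big(1+\sum_{k=2}^q\frac{t^kE|Z_i|^k}{k!}\Big).$$

First take $Z_i=\zeta_i\zeta_i'$, where $\zeta_i'$ is built from $\xi_i'$ and a second unit vector $g'$. For a small constant $t$, (S2.2) bounds the product by $\exp(\sum_i\sigma_i^4)\le e^J$. Thus $\|\langle\Xi g,\Xi'g'\rangle\|_{(q)}\le C\tau$.

Next take $Z_i=\alpha_i\zeta_i$ for a unit vector $\alpha\in\mathbb R^n$. The $i$th factor is at most $\exp(Ct^2\alpha_i^2)$. The choice $t=\sqrt q$ gives $\|\langle\alpha,\Xi g\rangle\|_{(q)}\le C\sqrt\tau$.

The unit spheres of $\mathcal H$ and of the range of $F$ have $1/4$-nets with at most $9^{sJ}$ points. Each operator norm in $T_0$ is at most twice the corresponding maximum over two such nets. Taking the maximum multiplies the $\|\cdot\|_{(q)}$ bound by at most $9^{2sJ/q}\le C$. Therefore $ET_0\le C\tau$. □

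### S2.3 Projection Error

The next proof is a weighted version of the leave-one-out argument of Mourtada and Rosasco (2022).

**Proposition S2.3.** *Suppose that (S2.1) holds and $U\ge1$. Let $1\le k\le K$ and $\Lambda>0$, and suppose that $E\operatorname{dist}^2(z,V)\le\Lambda$ for a fixed space $V$ of dimension at most $k+1$. Then, for $x\ge1$,*

$$\Pr\{\operatorname{dist}^2(z_0,\hat V)>Cx^2(\Lambda+J^{-2s})\}\le4/x+3k\bar w.$$

*Proof.* We may assume $2K<\dim\mathcal H$. Write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue, and put

$$\rho=\Lambda/k,\qquad A=G_n+\rho I,\qquad\Theta=\sum_{j>k+1}\lambda_j(G_n).$$

Since $\Theta\le\sum_iw_i\operatorname{dist}^2(z_i,V)$, we have $E\Theta\le\Lambda$. Moreover,

$$\lambda_{2K+1}(G_n)\le\Theta/k,\qquad E\operatorname{tr}(G_nA^{-1})\le k+1+E\Theta/\rho\le3k.$$

Let $t_0=\langle z_0,A^{-1}z_0\rangle$. For $i\ge1$, let $t_i=\langle z_i,A_i^{-1}z_i\rangle$, where $A_i=A-w_iz_i\otimes z_i$. Then $t_i$ has the law of $\langle z_0,A_i^{-1}z_0\rangle$, which is at least $t_0$. The Sherman–Morrison identity yields

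$$3k\ge E\sum_i\frac{w_it_i}{1+w_it_i}\ge E\frac{t_0}{1+\bar wt_0}.$$

Hence $\Pr(t_0>kx)\le3/x+3k\bar w$.

Let $y$ be the component of $z_0$ orthogonal to $\hat V$. By Lemma S2.2,

$$\langle y,G_ny\rangle\le4\{\lambda_{2K+1}(\hat G)+T\}\|y\|^2\le(12\Theta/k+8T)\|y\|^2.$$

Cauchy–Schwarz gives $\|y\|^4=\langle y,z_0\rangle^2\le t_0\langle y,Ay\rangle$, so

$$\|y\|^2\le t_0(12\Theta/k+8T+\rho).$$

The last factor has mean at most $C(\Lambda/k+\tau)$, and $k\tau\le J^{-2s}$. Markov's inequality finishes the proof. □

### S2.4 From Log-densities to Densities

The linear version needs an approximating space for $p$ itself. Polynomial expansions are used for a related purpose by Cohen and DeVore (2015); see also Li and Zhang (2026).

**Lemma S2.4.** *Assume (A) and (B), and let $1<r'<r$. For every $k\ge1$, there is a fixed space $V$ of dimension at most $k$ with $E\operatorname{dist}^2(p,V)\le Ck^{1-r'}$.*

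*Proof.* Take a small $\delta>0$ and put $b=r-1-\delta$. By Minkowski's inequality, $S=\sum_kk^b\vartheta_k^2$ has bounded moments of every order. Dyadic summation gives $\sup_t\sum_kk^{-1-\delta}\phi_k(t)^2\le C$. In particular, the series for $f$ converges absolutely and uniformly.

Fix $q\ge1$ and $\ell\ge1$. Expand $f^q=\sum_{\mathbf k}\vartheta_{\mathbf k}\phi_{\mathbf k}$, where $\mathbf k=(k_1,\dots,k_q)$ and the subscript denotes a product. Put $[\mathbf k]=k_1\cdots k_q$. The number of indices with $[\mathbf k]\le\ell$ is at most $\sum_{\mathbf k}(\ell/[\mathbf k])^{1+\delta}\le C\ell^{1+\delta}$.

The other terms sum to $\mathsf Tx$. Here $x_{\mathbf k}=[\mathbf k]^{b/2}\vartheta_{\mathbf k}$, and the deterministic operator $\mathsf T$ has columns $[\mathbf k]^{-b/2}\phi_{\mathbf k}$ for $[\mathbf k]>\ell$. We have $|x|^2\le S^q$ and

$$\|\mathsf T\|_{\rm HS}^2\le\ell^{1+\delta-b}\int\Big(\sum_kk^{-1-\delta}\phi_k^2\Big)^q\le C\ell^{1+\delta-b}.$$

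After the leading $\lceil\ell^{1+\delta}\rceil$ singular directions are removed, $\mathsf T$ has squared norm at most $C\ell^{-b}$. Thus some space $V_q$ of dimension at most $C\ell^{1+\delta}$ satisfies $E\operatorname{dist}^2(f^q,V_q)\le C\ell^{-b}$. Let $V_0$ be the constants.

Divide $\mathcal T$ into $\lceil\ell^\delta\rceil$ equal cells, and fix $q_0$ with $2\delta(q_0+1)\ge b$. On each cell, expand the exponential about the value of $f$ at the midpoint. As $f$ is bounded and Lipschitz, this gives $p=\sum_{q\le q_0}c_qf^q+O(\ell^{-b/2})$ with bounded random coefficients on that cell.

Let $V$ be spanned by the restrictions of $V_0,\dots,V_{q_0}$ to the cells. Then $\dim V\le C\ell^{1+2\delta}$ and $E\operatorname{dist}^2(p,V)\le C\ell^{-b}$. Finally, choose $\delta$ so that $b/(1+2\delta)\ge r'-1$. □

## S3 Results Related to KL Divergence

### S3.1 Convergence of the MLE

The following localization is in the manner of Barron and Sheu (1991).

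**Lemma S3.1.** *Let $V\subset S_J^0$ depend only on the training data. Suppose that $\operatorname{dist}^2(f_0,V)=O_p(\Delta)$, $\dim V\le CN\Delta$ and $J\Delta\to0$. Then the MLE in $\psi^{-1}V$ exists with probability tending to one and has KL loss $O_p(\Delta)$.*

*Proof.* Let $g_0$ be the projection of $f_0$ onto $V$. Then $\|g_0-P_Jf_0\|_\infty=O_p(\sqrt{J\Delta})=o_p(1)$. With probability tending to one, the ball $\{g\in V:\|g-g_0\|\le J^{-1/2}\}$ is therefore uniformly bounded in sup norm. On this ball the average log-likelihood is strongly concave, with a fixed constant $c$.

Its gradient at $g_0$ is the sum of a sampling term and the projection of $p_0-\psi^{-1}g_0$. The sampling term has conditional mean squared norm at most $M\dim V/N$. By (S1.2), the gradient thus has norm $B=O_p(\sqrt\Delta)$.

When $2B/c<J^{-1/2}$, concavity places the global maximizer within $2B/c$ of $g_0$. This event has probability tending to one, and (S1.2) gives the bound on the loss. □

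*Proof of Theorem 3.1.* For the span $V$ of $Ef,\varphi_1,\dots,\varphi_k$, Lemma S2.1 gives

$$E\operatorname{dist}^2(z,V)\le C\Big(\sum_{j>k}\lambda_j+J^{-2s}\Big).\tag{S3.1}$$

Proposition S2.3 with $k=K$ shows that $\operatorname{dist}^2(f_0,\hat V)=O_p(\Delta)$. Now apply Lemma S3.1. □

*Proof of Corollary 3.2.* Take $J=\lfloor(\Delta^\circ)^{-1/(4s)}\rfloor^2$ and $\gamma=2s/\beta-1/2$. Then $m\ge J^{1/2+\gamma}$, $\bar w=1/n$, and eventually

$$U=\min\{nm^2K^{-2}J^{-4s-1},\ nmK^{-1}J^{-2s-1},\ n/K\}\ge1.$$

Also $\Delta\asymp\Delta^\circ$ and $J\Delta\to0$, so Theorem 3.1 applies. □

### S3.2 Optimal $K$

*Proof of Theorem 3.3(i) and (ii).* If $\varepsilon_*\ge N^{-2s/(2s+1)}$, apply Lemma S3.1 with $V=S_J^0$ and $J\asymp N^{1/(2s+1)}$. Otherwise put

$$\varepsilon=\max(\varepsilon_*,N^{-1+1/r}),\qquad J=\lfloor\varepsilon^{-1/(4s)}\rfloor^2,\qquad K=\lfloor\varepsilon^{-1/(r-1)}\rfloor.$$

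Then $U\ge\mathcal U(\varepsilon)\ge1$, $\bar w\le1/K$, $K/N\le\varepsilon\le R_N$, $K\to\infty$ and $J\varepsilon\to0$.

For (i), $m\ge N^{1/(4s)}\ge J^{1/2+\gamma}$ with $\gamma=1/(2r-2)$. Apply Proposition S2.3 and (S3.1) with $k=\lceil K/x\rceil$. This gives

$$\Pr\{\operatorname{dist}^2(f_0,\hat V)>Cx^{r+1}\varepsilon\}\le7/x+3/K.$$

Lemma S3.1 now proves (i).

For (ii), use the linear version, with Lemma S2.4 in place of (S3.1). For every $r'\in(1,r)$, the same argument gives $\operatorname{dist}^2(p_0,\hat V)=O_p(\varepsilon^{(r'-1)/(r-1)})$. Estimating the coefficients adds at most $2MK/N$ to the conditional mean squared error. Clipping does not increase the error, and normalizing multiplies it by at most a constant. Finally, $D(p_0\|\hat p_{\rm lin})\le M^2\|p_0-\hat p_{\rm lin}\|^2$. □

### S3.3 Lower Bound

We use Fano's inequality in the following form. For probability laws $\mathbb P,\mathbb P^*$ and an event $\mathcal A$,

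$$\mathbb P(\mathcal A)\log\{1/\mathbb P^*(\mathcal A)\}\le D(\mathbb P\|\mathbb P^*)+\log2.\tag{S3.2}$$

If $\mathbb P^*$ keeps the marginal laws of the parameter and the data but makes them independent, the divergence is their mutual information $I$. The same holds conditionally on side information.

Fix a smooth nonzero function $\phi$ supported in $(0,1)$, with $|\phi|\le1$ and $\int\phi=0$. For $v\in\mathbb R^J$, put

$$f_v(t)=a\sum_{j=1}^Jv_j\phi(Jt-j+1).$$

Consider a compact set of vectors $v$ with $\|f_v\|_\infty\le1$. Given an estimator $\tilde p$, let $\hat v$ in this set minimize the Hellinger distance between $\psi^{-1}f_{\hat v}$ and $\tilde p$. KL divergence dominates squared Hellinger distance. The triangle inequality and (S1.2) therefore give, on this set,

$$D(\psi^{-1}f_v\|\tilde p)\ge ca^2|\hat v-v|^2/J.\tag{S3.3}$$

*Proof of Theorem 3.3(iii).* It suffices to treat the two summands of $R_N$ separately. Below, $c_0$ is a sufficiently small constant.

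**Step 1: the oracle term.** Take $J=\lceil N^{1/r}\rceil$ and $a^2=c_0J^{1-r}$, and let $f=f_v$ with $v$ uniform on $\{\pm1\}^J$. Then (A) holds, even with the sup norm, and so does (E). Condition (B) holds with $\phi_{J+j}=\sqrt J\phi(Jt-j+1)$, $\vartheta_{J+j}=av_j/\sqrt J$, and all other terms zero.

The training data are independent of the new vector $v$. The new sample carries information at most $CNa^2\le Cc_0J$. For a guess $\hat v$ independent of $v$, Hoeffding's inequality gives $\Pr(|\hat v-v|^2\le J/4)\le e^{-J/8}$. By (S3.2) and (S3.3), the loss is at least $cN^{-1+1/r}$ with probability at least $2/3$.

**Step 2: the construction for the training term.** Put

$$\varepsilon=\min\{\varepsilon_*,N^{-2s/(2s+1)}\},\qquad J=\lceil\varepsilon^{-1/(2s)}\rceil,\qquad K=16\lceil\varepsilon^{-1/(r-1)}\rceil,\qquad a^2=c_0\varepsilon.$$

Then $K\le16J$, $N\varepsilon\le J$ and $a^2K^4\le C$. Call a training sample *large* if the third entry attains the minimum in $\mathcal U(\varepsilon)$, and *small* otherwise. Since $\mathcal U(\varepsilon)\le1$, there are at most $K/16$ large samples, and

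$$\sum_{i\text{ small}}\min\{N_i^2\varepsilon^2/K,\ N_i\varepsilon\}\le KJ.\tag{S3.4}$$

Every summand of $\mathcal U(\varepsilon)$ is at least $\varepsilon^3$, so $n\le J^{6s}$.

Let $\Omega$ be a $J\times K$ standard Gaussian matrix. Call it *good* if every row satisfies $|\Omega_j|^2\le2K$. It is bad with probability at most $Je^{-cK}=o(1/K)$. Given $\Omega$, define the population law as follows. Draw $\eta$ uniformly from $\{\pm1\}^K$, put $v=\Omega\eta/\sqrt K$, and set

$$f=f_v\,\mathbf 1\{\Omega\text{ good}\}\,\mathbf 1\Big\{J^{-1}\sum_jv_j^4\le4\Big\}.\tag{S3.5}$$

Every such law belongs to the class:

- For (A), $\|f^{(s)}\|_4\le C\sqrt{c_0}$. For $j<s$, $\|f^{(j)}\|_\infty\le CaJ^j\sqrt K=o(1)$.
- For (E), the covariance has rank at most $K$ and trace at most $2a^2\le K^{1-r}$. Hence $\lambda_k\le K^{1-r}/k\le k^{-r}$ for $k\le K$.
- For (B) and good $\Omega$, take $\phi_{K+k}=\sum_j\Omega_{jk}\phi(Jt-j+1)$ for $k\le K$, and all other terms zero. The squares sum to at most $2K$. The coefficients are bounded by $a/\sqrt K\le(2K)^{-r/2}$.

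We bound the probability of a large loss on average over $\Omega$. Unconditionally, $v$ is standard Gaussian. The second indicator in (S3.5) thus vanishes with probability $O(J^{-t})$ for every $t$. At a total cost of $o(1)$ in probability, we delete that indicator for all $n+1$ subpopulations. We also delete the first indicator for the large ones.

**Step 3: information in the small samples.** Let $\mathcal D$ denote these samples, and let $\mathbb P_{\Omega,i}$ be the law of sample $i$ given $\Omega$. For any fixed laws $\mathbb Q_i$,

$$I(\Omega;\mathcal D)\le\sum_{i\text{ small}}ED(\mathbb P_{\Omega,i}\|\mathbb Q_i).$$

If $\mathbb Q_i$ is uniform, the $i$th term is at most $CN_i\varepsilon$, by convexity and (S1.2). We claim that it is at most $CN_i^2\varepsilon^2/K$ for $\mathbb Q_i=\bar q^{\otimes N_i}$, where

$$\bar q=1+\tfrac12\Big(g-\int g\Big),\qquad g(t)=a^2\sum_j\phi(Jt-j+1)^2.$$

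Bad matrices contribute at most $CN_ia^4\Pr(\Omega\text{ bad})$, which is within the claimed bound. Now fix a good $\Omega$. We have $\|f\|_\infty\le\varrho:=a\sqrt{2K}$, where $\varrho^6\le Ca^4/K$, and

$$p=1+f+\tfrac12\Big(f^2-\int f^2\Big)+O(\varrho^3).$$

Let $(\eta',f',p')$ be an independent copy given $\Omega$. Write

$$\Gamma=\int\frac{(p-\bar q)(p'-\bar q)}{\bar q}=\langle f,f'\rangle+\Gamma_1,\qquad|\Gamma_1|\le C\varrho^3.$$

Here $E(f\mid\Omega)=0$, and $E(f^2\mid\Omega)=g|\Omega_j|^2/K$ on cell $j$. Therefore

$$E(\Gamma_1\mid\Omega)=\int\frac{\{E(p\mid\Omega)-\bar q\}^2}{\bar q}\le\frac{Ca^4}J\sum_j\Big(\frac{|\Omega_j|^2}K-1\Big)^2+C\varrho^6.$$

The right side has expectation at most $Ca^4/K$. Also $\langle f,f'\rangle=a^2\|\phi\|^2\eta^{\top}\Omega^{\top}\Omega\eta'/(KJ)$. We now use $D\le\log(1+\chi^2)$, then Cauchy–Schwarz, and then Hoeffding's lemma for $\eta'$ and for $\Gamma_1$:

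$$\begin{aligned}D(\mathbb P_{\Omega,i}\|\mathbb Q_i)&\le\log E\{(1+\Gamma)^{N_i}\mid\Omega\}\\&\le\tfrac12\log E(e^{2N_i\langle f,f'\rangle}\mid\Omega)+\tfrac12\log E(e^{2N_i\Gamma_1}\mid\Omega)\\&\le\frac{CN_i^2a^4\|\Omega\|^4}{KJ^2}+N_iE(\Gamma_1\mid\Omega)+CN_i^2\varrho^6.\end{aligned}$$

Since $E\|\Omega\|^4\le C(J+K)^2\le CJ^2$, the claim follows. Choosing the better $\mathbb Q_i$ for each $i$ and using (S3.4), we obtain $I(\Omega;\mathcal D)\le CKJ$.

**Step 4: the large samples and the new sample.** Draw further independent sign vectors $\eta^{(1)},\dots,\eta^{(K/8)}$, and put $v^{(l)}=\Omega\eta^{(l)}/\sqrt K$. Let $\mathcal F_l$ consist of all these sign vectors together with $v^{(1)},\dots,v^{(l-1)}$. The chain rule and data processing give

$$\sum_lI(v^{(l)};\mathcal D\mid\mathcal F_l)\le I(\Omega;\mathcal D)\le CKJ.$$

Hence some $l\in(K/16,K/8]$ has $I(v^{(l)};\mathcal D\mid\mathcal F_l)\le CJ$.

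Assign the first sign vectors to the large subpopulations and the $l$th to the new one. The large samples can be simulated from $\mathcal F_l$, so they add no information. The new sample adds at most $N\,ED(p_0\|1)\le CN\varepsilon\le CJ$. Thus

$$I(v^{(l)};\text{all data}\mid\mathcal F_l)\le CJ.$$

Given $\mathcal F_l$, the vector $v^{(l)}$ is Gaussian with covariance $\sigma^2I_J$. Here $K\sigma^2$ is the squared distance of $\eta^{(l)}$ from the span of its predecessors. Since $E(1-\sigma^2)\le(l-1)/K\le1/8$, we have $\Pr(\sigma^2<1/2)\le1/4$.

If $\sigma^2\ge1/2$, every ball of squared radius $c_1J$ has conditional probability at most $(2ec_1)^{J/2}$. For small enough $c_1$, (S3.2) gives

$$\Pr\{|\hat v-v^{(l)}|^2\le c_1J\}\le\frac14+\frac{CJ+\log2}{(J/2)\log\{1/(2ec_1)\}}\le\frac13.$$

Apply (S3.3) on the cube $\max_j|v_j|\le\sqrt{2K}$. The loss is at least $c\varepsilon$ with average probability $2/3-o(1)$. The same therefore holds for some fixed $\Omega$.

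For the sup-norm class, take $a^2=c_0\varepsilon/\log J$. Replace the second event in (S3.5) by $\max_j|v_j|\le C\sqrt{\log J}$, with $C$ large enough for a union bound over $n+1$ subpopulations. The proof is unchanged and gives $c\varepsilon/\log J$. This bound is needed only if $\varepsilon\ge N^{-1+1/r}$, in which case $\log J\le\log N$. □

### S3.4 Effect of Very Small Training Samples

We construct populations in which rare members of a small exponential family hide the typical density from every sample of size $m$.

*Proof of Proposition 3.4.* Since $\varepsilon_*\le n^{-1/3}\le1/N$, we have $R_N\asymp N^{-1+1/r}$. Put

$$q=4m,\qquad b=\lceil N^{3/(2rq)}\rceil,\qquad B=b^q,\qquad\delta=c_0N^{-1/2}\asymp B^{-r/3}.$$

For $\omega\in\{\pm1\}^{B-1}$, let $p_\omega(t)=1+\delta\sum_{j=1}^{B-1}\omega_j\cos(2\pi jt)$.

**Step 1: a polynomial representation.** Call the integers $\pm db^u$, with $0\le d<b$ and $0\le u<q$, *digits*. Each $j<B$ is a sum of $q$ digits. Let $\mathcal J$ be the set of sums of at most $m$ digits, so that $|\mathcal J|\le Cb^m=CB^{1/4}$. For $x\in\mathcal T^m$, put $T_j(x)=\sum_{l=1}^me^{2\pi\mathrm ijx_l}$.

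Inclusion–exclusion over partitions $\mathcal S$ of $\{1,\dots,u\}$ gives

$$\sum_{l_1,\dots,l_u\text{ distinct}}\ \prod_{k=1}^ue^{2\pi\mathrm ij_kx_{l_k}}=\sum_{\mathcal S}\prod_{S\in\mathcal S}(-1)^{|S|-1}(|S|-1)!\;T_{\sum_{k\in S}j_k}.\tag{S3.6}$$

For $u=m+1$ the left side is zero. The identity then expresses $T_{j_1+\dots+j_{m+1}}$ through proper subsums. By induction, if $j$ is a sum of $d\le qm$ digits, then $T_j$ is a polynomial of degree at most $d$ in $(T_k)_{k\in\mathcal J}$. The absolute values of its coefficients sum to at most $C$.

Expand $p_\omega^{\otimes m}-1$ and apply (S3.6) again, with $u\le m$. The result is a real polynomial of degree at most $qm$ in the real and imaginary parts of $(T_k)_{k\in\mathcal J}$. Its coefficients are dominated by numbers that do not depend on $\omega$ and sum to at most $C\delta B$.

**Step 2: a signed mixture.** Put $h=B^{-s-1}$, and fix an integer $d_0$ so large that $nh^{d_0}\to0$. Each variable $y$ of the polynomial satisfies $|y|\le m$. Replace it by

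$$h^{-1}\sum_{u=1}^{d_0}(-1)^{u-1}(e^{hy}-1)^u/u=y+O(h^{d_0}).$$

This produces a linear combination of functions $\prod_le^{g(x_l)}$. Each $g$ is a trigonometric polynomial with frequencies in $\mathcal J$ and coefficients of total absolute value at most $Ch$.

Let $\mathcal E$ be the finite set of the resulting densities $\psi^{-1}g$, together with the uniform density. After absorbing the bounded normalizing constants, we obtain signed measures $\nu_\omega$ on $\mathcal E$ with

$$\Big\|\int p^{\otimes m}\,d\nu_\omega(p)-(p_\omega^{\otimes m}-1)\Big\|_\infty\le C\delta Bh^{d_0}.\tag{S3.7}$$

Integration shows that $|\nu_\omega(\mathcal E)|\le C\delta Bh^{d_0}$. By adjusting the mass at the uniform density, we arrange $\nu_\omega(\mathcal E)=0$ while preserving (S3.7). There is a measure $\bar\nu$, not depending on $\omega$, with $|\nu_\omega|\le\bar\nu$ and total mass

$$\alpha\le C\delta Bh^{-qm}\le CB^{-r/3+1+4(s+1)m^2}=o(B^{-r/4}).$$

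**Step 3: indistinguishable populations.** Let $\mathbb 1_{p_\omega}$ be the point mass at $p_\omega$. Then

$$\Pi_\omega=(1-\alpha)(\mathbb 1_{p_\omega}-\nu_\omega)+\bar\nu$$

is a probability law. It satisfies (A), since $\delta B^{s+1}\to0$ and $hB^s\to0$. The covariance of $\psi p$ has rank at most $CB^{1/4}$ and trace at most $C\alpha=o(B^{-r/4})$, so (E) holds.

By (S3.7), the law of one training sample is within $Ch^{d_0}$ in total variation of a law not depending on $\omega$. Moreover, $p_0=p_\omega$ with probability at least $1-\alpha$. Up to $o(1)$ in probability, the problem is thus to estimate $p_\omega$ from $N$ observations alone.

For uniform $\omega$, these observations carry information at most $N\delta^2B=c_0^2B$. Also $\|p_\omega-p_{\omega'}\|^2=\delta^2|\omega-\omega'|^2/2$. The argument of Step 1 in Section S3.3 gives a loss of at least $c\delta^2B\asymp N^{-1+3/(2r)}$ with probability at least $2/3-o(1)$. □

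## References

Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Annals of Statistics* 19, 1347–1369.

Cohen, A. and DeVore, R. (2015). Kolmogorov widths under holomorphic mappings. arXiv:1502.06795.

Duchi, J., Feldman, V., Hu, L. and Talwar, K. (2022). Subspace recovery from heterogeneous data with non-isotropic noise. arXiv:2210.13497.

Fan, J., Ke, Z. T. and Shi, Z. (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Li, Y. and Zhang, G. (2026). Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

Petersen, A. and Müller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. *Annals of Statistics* 44, 183–218.

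Qiu, J., Dai, X. and Zhu, Z. (2020). Nonparametric estimation of repeated densities with heterogeneous sample sizes, with Supplement. arXiv:2012.10009.

Reiss, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics* 48, 1098–1123.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Steyer, L. and Greven, S. (2023). Principal component analysis in Bayes spaces for sparsely sampled density functions. arXiv:2309.11352.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
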